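# Rank 2r iterative least squares can diverge: a sharp threshold in the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank $2r$ iterative least squares (`R2RILS`) is a matrix completion method that is reported to be insensitive to ill-conditioning and to avoid poor solutions. We prove that both properties can fail. For a random rank-2 matrix with one missing block, `R2RILS` with its standard initialization has a sharp phase transition in the condition number. With 96% of the entries observed, the threshold is $3+2\sqrt2$. Below it, the error tends to zero. Above it, with probability tending to one, the iterates fit every observation exactly and diverge exponentially. We also prove that at every rank $r\ge2$, even under uniform sampling, `R2RILS` diverges from an open set of initial guesses. Both results follow from reducing the algorithm, near infinity, to an iteration on $r\times r$ matrices that depends on neither the data nor the sampling pattern.

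## 1 Introduction

Let $X_0$ be an unknown $m\times n$ matrix of known rank $r$, with singular values $\sigma_1\ge\dots\ge\sigma_r>0$ and condition number $\kappa=\sigma_1/\sigma_r$. We observe $X=\mathcal P_\Omega(X_0)$, where $\mathcal P_\Omega$ sets the entries outside $\Omega\subset[m]\times[n]$ to zero. The task is to recover $X_0$.

For incoherent matrices and uniformly sampled entries, nuclear norm minimization succeeds regardless of $\kappa$ [5, 14]. Many faster factorization methods deteriorate as $\kappa$ grows. Bauch, Nadler and Zilber [1] proposed `R2RILS` to overcome this. In their experiments it was hardly affected by $\kappa=10$, and it escaped from points at which Riemannian optimization stalled. They suggested that it is not attracted to poor local minima, and noted that its occasional failures are oscillations. Their convergence theory covers fully observed matrices of rank one.

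Later guarantees concern relatives of `R2RILS` [3, 8, 12, 15]. Dependence on $\kappa$ often enters through the spectral initialization. For Gaussian measurements, it has been suggested that this dependence is an artifact of the analysis [12].

Several obstacles are known for other methods.

- Non-uniform patterns can create spurious local minima [6, 13] and mislead the spectral initialization [6].
- The set $\mathcal P_\Omega(\{\operatorname{rank}\le r\})$ need not be closed [2, 7]. Gradient flow can send a missing entry to infinity [10].
- In one variable, purely iterative root finders can fail on open sets [9].

These ideas motivate our work, but do not decide the behavior of `R2RILS`. Its steps are non-local, and it does not monotonically decrease its objective.

**Our Contributions.** We show that `R2RILS` has attractors at infinity, and that mild ill-conditioning can lead its standard initialization into one of them.

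Theorem 1 locates the exact condition number at which this happens, for the random matrices of [1] with a missing block. Theorem 2 constructs attractors at every rank $r\ge2$ for general patterns, including uniformly random ones. Theorem 3 treats the variant that replaces averaging by a truncated SVD, which can fail with a single missing entry. To our knowledge, these are the first divergence results for `R2RILS` with missing entries.

Section 2 introduces the reduced iteration. Section 3 contains a finite calculation used in one proof. Section 4 presents the theorems.

## 2 The `R2RILS` Algorithm Near Infinity

Norms are Euclidean or Frobenius. For a vector $x$, we write $x_S$ for $x$ with its entries outside $S$ set to zero. Given $U_t\in\mathbb R^{m\times r}$ and $V_t\in\mathbb R^{n\times r}$, the algorithm of [1] performs two steps.

**Step I.** Let $(\tilde U_t,\tilde V_t)$ be the minimizer $(A,B)$ of $\|\mathcal P_\Omega(U_tB^\top+AV_t^\top)-X\|$ that has the least norm. Set $\hat X_t=U_t\tilde V_t^\top+\tilde U_tV_t^\top$.

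**Step II.** With $\operatorname{ColNorm}$ scaling each column to unit length, set
$$U_{t+1}=\operatorname{ColNorm}\big(U_t+\operatorname{ColNorm}(\tilde U_t)\big),\qquad V_{t+1}=\operatorname{ColNorm}\big(V_t+\operatorname{ColNorm}(\tilde V_t)\big).$$

The *standard initialization* consists of the top $r$ singular vectors of $X$. Among the best rank-$r$ approximations of $\hat X_1,\dots,\hat X_{t_{\max}}$, the output $X_{\rm out}$ is the one with the smallest observed error.

**Escape Points.** Fix a block $I\times J$ with no observed entries. A *frame* is a tuple $z=(\mathsf U,\mathsf V,a,b,\alpha,\beta)$ with the following properties. The matrices $\mathsf U,\mathsf V$ have $r$ orthonormal columns. The vectors $a,b$ are supported on $I^c,J^c$. The first columns $u,v$ of $\mathsf U,\mathsf V$ satisfy
$$u_{I^c}=\alpha a,\qquad v_{J^c}=\beta b .$$
For small scalars $\alpha,\beta$, the matrix $uv^\top$ is thus almost invisible on $\Omega$. For $f,g$ supported on $I,J$, define the linear map
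$$L_z(A,B,f,g,\gamma)=\mathcal P_\Omega\big(\mathsf UB^\top+A\mathsf V^\top+fb^\top+ag^\top+\gamma\,ab^\top\big).$$
A frame $z_0$ with $\alpha=\beta=0$ is an *escape point* if

- $\operatorname{rank}L_{z_0}\ge r(m+n-r)$, and
- $X=L_{z_0}(A,B,f,g,\gamma_0)$ for some arguments with $\gamma_0\ne0$.

**The Reduced Map.** We will show that near an escape point, Step I returns approximately a huge multiple of $uv^\top$. Write $U_t=\mathsf UP$ and $V_t=\mathsf VQ$. The $r\times r$ matrices $P,Q$ then evolve as if the data were the fully observed matrix $e_1e_1^\top$.

Let $\Phi(P,Q)$ denote one iteration of `R2RILS` for this small problem. For invertible $P,Q$ with unit columns, its Step I gives
$$\tilde P=\Lambda Q,\qquad \tilde Q=\Lambda^\top P,\qquad\text{where}\quad PP^\top\Lambda+\Lambda QQ^\top=e_1e_1^\top. \tag{1}$$
Let $D,D'$ be the diagonal matrices that normalize the columns of $\tilde P,\tilde Q$. Define the *multipliers*
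$$\mu=1-e_1^\top Q^{-\top}D(P+\tilde PD)^{-1}e_1,\qquad \mu'=1-e_1^\top P^{-\top}D'(Q+\tilde QD')^{-1}e_1. \tag{2}$$
We call $(P,Q)$ *admissible* if these quantities exist and $\mu\mu'\neq0$. In that case, let $\Gamma$ be the maximum of $1$, $1/|\mu|$, $1/|\mu'|$, and the norms of $D$, $D'$ and the four inverses in (2).

Three *symmetries* commute with $\Phi$ and preserve the multipliers: permuting columns, negating a column, and negating a row other than the first. Each is applied to $P$ and $Q$ together.

**Mirror States.** For $r=2$, a *mirror state* has $P=(p_1,p_2)$ and $Q=(p_1,-p_2)$. We describe it by the angles $(\theta_1,\theta_2)$ from $e_1$ to $p_1,p_2$, in degrees.

Suppose that $0\le\theta_1<\theta_2\le90$ and $c=(\sin2\theta_1+\sin2\theta_2)/4>0$. Define $\psi_1,\psi_2\in[0,180)$ by
$$\cot\psi_1=\frac1c-\cot\theta_2,\qquad \cot\psi_2=\cot\theta_1-\frac1c,$$
with $\psi_2=0$ if $\theta_1=0$. Put $\varphi_1=\theta_1+\psi_1$ and $\varphi_2=|\theta_2-\psi_2|$. Appendix B shows that if $\varphi_1,\varphi_2\in(0,180)$, then up to symmetries $\Phi$ gives the mirror state
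$$F(\theta_1,\theta_2)=\pm\Big(\frac{\psi_1-\theta_1}2,\ 90-\frac{\theta_2+\psi_2}2\Big). \tag{3}$$
We choose the sign that makes the second angle positive. If the two new angles differ modulo $180$, the original state is admissible, and
$$\mu=\mu',\qquad |\mu|=\frac{\tan(\varphi_1/2)}{\tan(\varphi_2/2)}. \tag{4}$$

## 3 Numerical Results

The proof of Theorem 1 requires that four explicit points reach the interior of the box
$$\mathcal B=[5.2,\,7.7]\times[52,\,60.5]$$
under $F$. Their orbits are obtained by evaluating (3), with no simulation involved. The starting points are exact, and later entries are accurate to $0.1$.

| Start | Successive images under $F$ |
|---|---|
| (0, 45) | (9.2, 67.5), (3.4, 44.3), (9.0, 65.7), (3.9, 46.4), (8.7, 64.3), (4.3, 48.2), (8.4, 63.0), (4.7, 49.7), (8.1, 61.9), (5.0, 51.0), (7.8, 60.9), (5.3, 52.0), (7.6, 60.1), **(5.5, 52.9)** |
| (45, 90) | (15.5, 35.8), (10.6, 47.7), (7.8, 54.9), **(6.6, 55.6)** |
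| (11.25, 56.25) | (5.7, 48.4), (8.2, 61.5), (5.0, 51.0), (7.8, 60.8), (5.3, 52.1), (7.5, 60.1), **(5.5, 52.9)** |
| (33.75, 78.75) | (7.2, 23.1), (11.1, 71.0), (2.0, 33.0), (9.8, 72.3), (2.0, 36.2), (9.7, 70.7), (2.5, 39.1), (9.6, 69.0), (2.9, 41.7), (9.3, 67.3), (3.4, 44.2), (9.0, 65.8), (3.9, 46.3), (8.7, 64.3), (4.3, 48.1), (8.4, 63.0), (4.6, 49.7), (8.1, 61.9), (5.0, 50.9), (7.8, 61.0), (5.2, 52.0), (7.6, 60.2), **(5.5, 52.8)** |

*Table 1. Each orbit ends in the interior of $\mathcal B$. Along all four, $\varphi_1,\varphi_2\in[8,75]$ and the two angles remain distinct, so every state is admissible.*

## 4 Theoretical Analysis

Our main result concerns the random matrices used in [1]. Let
$$X_0=\sigma_1u_1v_1^\top+\sigma_2u_2v_2^\top\in\mathbb R^{n\times n},$$
where $\sigma_1>\sigma_2>0$ are fixed, and $(u_1,u_2)$ and $(v_1,v_2)$ are independent, uniformly random orthonormal pairs. All entries are observed except a prescribed block $I\times J$, with $|I|/n,\ |J|/n\to\delta\in(0,1)$. Define
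$$\kappa_0(\delta)=\frac{\sqrt{1+3\delta}+\sqrt{1-\delta}}{\sqrt{1+3\delta}-\sqrt{1-\delta}}.$$

**Theorem 1.** *There is a constant $\delta_0>0$ such that the following holds for `R2RILS` with $r=2$ and the standard initialization, as $n\to\infty$.*

*(i) Let $1<\kappa<\kappa_0(\delta)$. For every $\epsilon>0$ and every sufficiently large fixed $t_{\max}$, we have $\|X_{\rm out}-X_0\|\le\epsilon$ with probability tending to one.*

*(ii) Let $\kappa>\kappa_0(\delta)$, where $\delta=1/5$ or $\delta<\delta_0$. For every $R>0$, with probability tending to one,*
$$\mathcal P_\Omega(\hat X_t)=X\quad\text{and}\quad\|\hat X_t\|\ge R\cdot1.4^{\,t}\qquad\text{for all }t\ge1,$$
*and $\hat X_t/\|\hat X_t\|$ converges to a rank-one matrix supported on the missing block. In particular, $\|X_{\rm out}\|\ge R/\sqrt2$ for every $t_{\max}$.*

**Remark 1.** For $\delta=1/5$, only 4% of the entries are missing, and $\kappa_0=3+2\sqrt2\approx5.83$. The completion problem itself is easy for every $\kappa$. Almost surely, the missing block equals $X[I,J^c]\,X[I^c,J^c]^\dagger X[I^c,J]$, see [4].

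Next we consider general patterns. Fix a row $i$. Let $I=\{i\}$, and let $J$ be the set of columns not observed in this row. We assume:

- **(A1)** The submatrix $X_0[I^c,J]$ has rank $r$, and no nonzero matrix tangent to the rank-$r$ manifold at this submatrix vanishes on $\Omega$.
- **(A2)** The columns of $X_0$ indexed by $J^c$ have rank $r$.
- **(A3)** For each $j\in J^c$, the rows of $X_0$ indexed by $\{k\ne i:(k,j)\in\Omega\}$ have rank $r$.

**Theorem 2.** *Let $r\ge2$ and assume (A1)–(A3). For every $R>0$, there is a nonempty open set of initial guesses with unit columns for which*
$$\|\hat X_t\|\ge R\cdot2^{t^2}\qquad\text{for all }t\ge1 .$$

*Moreover, suppose $X_0$ is $n\times n$ with row and column leverage scores at most $\mu_0r/n$. Let each entry be observed independently with probability $p$, where $C_0\mu_0r\log n/n\le p\le1/2$ and $C_0$ is an absolute constant. Then (A1)–(A3) hold with probability $1-O(n^{-2})$.*

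Finally, consider the variant from [1] in which $(U_{t+1},V_{t+1})$ are the top $r$ singular vectors of $\hat X_t$. This is a Riemannian Gauss–Newton iteration.

**Theorem 3.** *Let $X_0$ have any rank $r$, and let $(i,j)$ be the only missing entry. Let $\ell_i,\ell'_j$ be the leverage scores of its row and column, and put $\zeta=\sqrt{(1-\ell_i)(1-\ell'_j)}/\sigma_r$. Suppose that $\zeta\,|(X_0)_{ij}|>2$, and run this variant from the standard initialization. Then either some least squares problem leaves the missing entry undetermined, or $\|\hat X_t\|\to\infty$ doubly exponentially.*

For an incoherent matrix with $|(X_0)_{ij}|\asymp\sigma_1/n$, this hypothesis holds once $\kappa$ exceeds a constant multiple of $n$.

**Remark 2.** Theorems 1 and 2 concern Algorithm 1 of [1] in exact arithmetic, without the occasional damping used in its implementation. We prove Theorem 1(ii) only for the stated values of $\delta$. The open set in Theorem 2 may be very small. That theorem rules out convergence from almost every initial guess, but not convergence with high probability under uniform sampling.

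The proofs use three auxiliary lemmas, proved in the appendices. The first shows that the reduced map governs the algorithm near any escape point.

**Lemma 1.** *For every escape point $z_0$, there are a neighborhood $\mathcal N$ of $z_0$ and a constant $C$ with the following property. Let $z\in\mathcal N$ be a frame with $\gamma_0\alpha\beta<0$, let $(P,Q)$ be admissible, and suppose that*
$$\nu:=(2\Gamma)^C(|\alpha|+|\beta|)\le1.$$
*Then the iteration of `R2RILS` from $(\mathsf UP,\mathsf VQ)$ is well defined, and:*

*(a) $\mathcal P_\Omega$ is injective on $T=\{\mathsf UB^\top+A\mathsf V^\top\}$, and $\|\hat X/s-uv^\top\|\le\nu$ for some $s\ge|\gamma_0|/(2|\alpha\beta|)$.*

*(b) The next iterate equals $(\mathsf U_+P_+,\mathsf V_+Q_+)$ for a frame $z_+$ with $\alpha_+=\mu\alpha$ and $\beta_+=\mu'\beta$. Each of $\mathsf U,\mathsf V,a,b$ moves by at most $\nu$, and $\|(P_+,Q_+)-\Phi(P,Q)\|\le\nu$.*

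The other two lemmas describe regions that $\Phi$ cannot leave.

**Lemma 2.** *For $r=2$, there is a compact set $\mathcal K$ of admissible states, invariant under the symmetries, whose interior contains the mirror states with angles in $\mathcal B$. It satisfies $\Phi(\mathcal K)\subset\operatorname{int}\mathcal K$. On $\mathcal K$, we have $\mu\mu'>0$ and $|\mu|,|\mu'|\le0.83$.*

For $r\ge2$, fix $\Xi\in\mathbb R^{(r-1)\times r}$ with orthonormal rows and $\Xi\mathbf 1=0$. Fix also a small constant $c_0=c_0(r)>0$. Let $\mathcal C(d)$ be the open set of states with unit columns of the form
$$P=\begin{pmatrix}x^\top\\ d\,\xi\end{pmatrix},\qquad Q=\begin{pmatrix}x'^\top\\ d\,\xi'\end{pmatrix},$$
where $x,x'$ have positive entries, $\|\xi-\Xi\|,\|\xi'-\Xi\|<c_0$, and $\|\xi\mathbf 1\|,\|\xi'\mathbf 1\|<d^{3/2}$.

**Lemma 3.** *For small $d$, all states in $\mathcal C(d)$ are admissible, with $\Gamma=O(d^{-2})$. Both multipliers are negative and of order $d^2$. The image under $\Phi$ has the displayed form with*
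$$d_+=d/2,\qquad \xi_+=\xi-\tfrac1r\xi\mathbf 1\mathbf 1^\top+O(d^2),$$
*and likewise for $\xi'_+$.*

### Proof of Theorem 1

**Reduction to a $4\times4$ problem.** Let $G$ be the Gram matrix of $(u_1)_I,(u_2)_I$, and let $H$ be that of $(v_1)_J,(v_2)_J$. For large $n$, the pair $(G,H)$ has a density, and it converges in probability to $(\delta I_2,\delta I_2)$. Taking polar decompositions in each block gives orthonormal coordinates in which
$$X_0=\begin{pmatrix}G^{1/2}\\(I_2-G)^{1/2}\end{pmatrix}\begin{pmatrix}\sigma_1&0\\0&\sigma_2\end{pmatrix}\begin{pmatrix}H^{1/2}\\(I_2-H)^{1/2}\end{pmatrix}^{\!\top},$$
with the upper left $2\times2$ block missing.

The iterates remain in these four-dimensional subspaces. Indeed, projecting $(A,B)$ onto them increases neither its norm nor the residual in any block.

Now reorder the coordinates as $(1,I),(1,I^c),(2,I),(2,I^c)$, and similarly for the columns. The missing entries are those with both indices odd. Put $h=(h_1,h_2)^\top=(\sqrt\delta,\sqrt{1-\delta})^\top$. At the limit point $G=H=\delta I_2$,
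$$X_0=\sigma_1hh^\top\oplus\sigma_2hh^\top,\qquad X=\sigma_1M\oplus\sigma_2M,\qquad M=\begin{pmatrix}0&h_1h_2\\h_1h_2&h_2^2\end{pmatrix}.$$

Define $\tau\in(0,45)$ by $\tan2\tau=2h_1/h_2$. The eigenvalues of $M$ are $h_1h_2\cot\tau$ and $-h_1h_2\tan\tau$. Its unit eigenvectors $f_+,f_-$ have angles $90-\tau$ and $-\tau$. Since $\cot^2\tau=\kappa_0$, the second singular pair of $X$ belongs to the second summand if $\kappa<\kappa_0$, and to the first if $\kappa>\kappa_0$. In both cases the top two singular values are simple.

**Part (i).** At the limit point, $U_1=V_1=f_+\oplus f_+$. Step I is invariant under transposition, and under negating the off-diagonal blocks of $A$ and $B$. By uniqueness of the minimal norm solution, the iteration splits into two symmetric rank-one problems. These differ only by a positive scalar.

Thus $U_t=V_t=y\oplus y$, where $y=(\sin\omega_t,\cos\omega_t)^\top$ and $\omega_1=\tau$. Step I matches $y\tilde y^\top+\tilde yy^\top$ to $hh^\top$ outside the $(1,1)$ entry. With $\tan\omega_*=h_1/h_2$, this gives
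$$\tilde y_2=\frac{h_2^2}{2\cos\omega_t},\qquad \frac{\tilde y_1}{\tilde y_2}=2\tan\omega_*-\tan\omega_t .$$
Hence
$$\omega_{t+1}=\tfrac12\big(\omega_t+\arctan(2\tan\omega_*-\tan\omega_t)\big).$$
If $0\le\omega_t\le\omega_*$, then monotonicity and concavity of $\arctan$ give
$$\tfrac12(\omega_t+\omega_*)\le\omega_{t+1}\le\omega_*.$$
Since $0<\tau\le\omega_*$, it follows that $\omega_t\to\omega_*$ and $\hat X_t\to X_0$.

Along this orbit, the rows of $U_t$ in $I^c$ and the rows of $V_t$ in $J^c$ form invertible matrices. The linear map of Step I is therefore onto the twelve observed entries, and its pseudoinverse is continuous. So each fixed iterate depends continuously on $(G,H)$ near the limit point.

For large fixed $t_{\max}$, the observed error of $X_{\rm out}$ is thus arbitrarily small with probability tending to one. The formula in Remark 1 applies to $X_{\rm out}$ and is continuous in its observed $2\times2$ blocks. Hence its total error is small as well.

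**Part (ii): the escape point.** At the limit point, take
$$\mathsf U=\mathsf V=(e_1,e_2),\qquad a=b=e_4,\qquad\alpha=\beta=0 .$$
The terms $\mathsf UB^\top+A\mathsf V^\top$ cover the first two rows and columns. The terms $fb^\top$, $ag^\top$ and $\gamma ab^\top$ cover the entries $(3,4)$, $(4,3)$ and $(4,4)$. This is therefore an escape point, with $\gamma_0=\sigma_2(1-\delta)$. The proof of Lemma 1 applies uniformly to all data sufficiently close to this limiting $X$.

Near the limit point, the span of $U_1$ is a graph $\{(y,Zy):y\in\mathbb R^2\}$. Here $Z$ is analytic in $(G,H)$ and vanishes at the limit. Take $u$ proportional to $(e_1,Ze_1)$, and keep $a=e_4$. Then $\alpha$ is a positive multiple of $Z_{21}$. Define $v$ and $\beta$ in the same way. This gives initial frames that converge in probability to the escape point.

We claim that $\alpha\beta\ne0$ almost surely near the limit. Note that $Z_{21}=0$ exactly when the span of $U_1$ contains a nonzero vector supported on $I$. This property is unaffected by rotations within the blocks. By analyticity and symmetry, it suffices to find arbitrarily close matrices without it.

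Rotate $v_2$ towards $(h_2,-h_1,0,0)^\top$. The derivative of $X$ is then $\sigma_2M'$ in its lower left block and zero elsewhere, where
$$M'=\begin{pmatrix}0&-h_1^2\\h_2^2&-h_1h_2\end{pmatrix}.$$
Invariance of the graph under $XX^\top$ gives $\sigma_1^2\dot ZM^2-\sigma_2^2M^2\dot Z=\sigma_1\sigma_2M'M$. As $\kappa>\kappa_0$, the solution is the convergent series
$$\dot Z=\sum_{k\ge0}\kappa^{-2k-1}M^{2k}M'M^{-2k-1}.$$
The second row of $M^{2k}M'$ has signs $(+,-)$. The first column of $M^{-2k-1}$ has signs $(-,+)$. Hence $\dot Z_{21}<0$, which proves the claim.

**Part (ii): the orbit.** Up to symmetries, the initial state converges to $P=(f_+,f_-)$, $Q=(f_+,-f_-)$. If $\gamma_0\alpha\beta>0$, replace $(\mathsf V,\beta,Q)$ by $(-\mathsf V,-\beta,-Q)$, and negate $\mathsf V$ in the escape point too. This leaves $V_1$ unchanged and ensures that $\gamma_0\alpha\beta<0$.

There are thus two possible limiting mirror states, with angles $(90-\tau,-\tau)$ and $(-\tau,90-\tau)$. In both, $PP^\top=I_2$, so each $\Lambda p_k$ is a positive multiple of $e_1$. By the first paragraph of Appendix B, both states are admissible. Up to symmetries, their images are
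$$(45-\tau/2,\ 90-\tau/2)\qquad\text{and}\qquad(\tau/2,\ 45+\tau/2).$$
For $\delta=1/5$ we have $\tau=22.5$, and these are the last two starting points of Table 1. As $\delta\to0$, they tend to the first two. By Table 1 and continuity, in all the stated cases the orbit enters $\operatorname{int}\mathcal K$ after finitely many admissible mirror states.

Working backwards, choose compact neighborhoods of these states so that $\Phi$ maps each into the interior of the next, the last being $\mathcal K$. We may assume that on all of them $\mu\mu'>0$ and $\Gamma$ is bounded.

Now apply Lemma 1 repeatedly. As long as it applies, $\gamma_0\alpha_t\beta_t$ stays negative, and Lemma 2 gives
$$|\alpha_t|\le C_1\,0.83^t|\alpha_1|,\qquad|\beta_t|\le C_1\,0.83^t|\beta_1|$$
for a constant $C_1$. The sum of all the errors $\nu_t$ is therefore $O(|\alpha_1|+|\beta_1|)$. If $(G,H)$ is close enough to the limit point, the frames never leave $\mathcal N$ and the states never leave the chosen neighborhoods. By induction, Lemma 1 applies for all $t$.

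Since $0.83^{-2}>1.4$ and $\alpha_1\beta_1\to0$ in probability, Lemma 1(a) gives the growth bound. The frames converge, and the limits of $u,v$ are supported on $I,J$. This gives the limit of $\hat X_t/\|\hat X_t\|$. Finally, $\mathcal P_\Omega$ is injective on the twelve-dimensional space $T$, so the twelve observations are fitted exactly. ∎

### Proof of Theorem 2

**The escape point.** Write $X_0=u_*v_*^\top+\bar U\bar V^\top$, where $\bar U,\bar V$ have $r-1$ columns. Obtain $\mathsf U$ and $\mathsf V$ by applying Gram–Schmidt to $(e_i,\bar U)$ and $((v_*)_J,\bar V)$. Both matrices have rank $r$ by (A1). Put $a=(u_*)_{I^c}$, $b=(v_*)_{J^c}$ and $\alpha=\beta=0$. Since
$$X_0=\bar U\bar V^\top+(u_*)_Iv_*^\top+a(v_*)_J^\top+ab^\top,$$
the data lie in the range of $L_{z_0}$, with $\gamma_0=1$.

We bound the dimension of this range block by block.

1. Its restriction to $I^c\times J$ is the sampled tangent space in (A1). This has dimension $r(m-1+|J|-r)$.
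2. Among its elements that vanish on this block are $\mathcal P_\Omega(\bar UB^\top+ay^\top)$, where $B$ is supported on $J^c$ and $y$ lies in the span of $b$ and $\bar V_{J^c}$. By (A2) and (A3), their restrictions to $I^c\times J^c$ span $(r-1)|J^c|+r$ dimensions.
3. The elements $\mathcal P_\Omega(e_iy^\top)$ vanish on both blocks and span $|J^c|$ dimensions.

The total is $r(m+n-r)$, so $z_0$ is an escape point.

**The orbit.** Let $d_t=2^{1-t}d_1$, with $d_1$ small. By Lemma 3, there is a constant $C'$ such that $\nu\le d^{-C'}(|\alpha|+|\beta|)$ on $\mathcal C(d)$. Start from a state in $\mathcal C(d_1)$ with $\xi,\xi'$ within $c_0/2$ of $\Xi$, and from a frame close to $z_0$ with
$$\alpha_1\beta_1<0,\qquad|\alpha_1|+|\beta_1|<d_1^{C'+3}.$$
Such frames are obtained by perturbing $u,v$ in the directions $a,b$ and applying Gram–Schmidt.

The multipliers are $O(d_t^2)$, whereas $d_t$ only halves. Hence the bound $|\alpha_t|+|\beta_t|<d_t^{C'+3}$ propagates, and $\nu_t\le d_t^3$. By Lemmas 1 and 3,
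$$\|\xi_{t+1}\mathbf 1\|=O(d_t^2),\qquad \|\xi_{t+1}-\xi_t\|=O(d_t^{3/2}),$$
and likewise for $\xi'$. All movements are summable. By induction, the state lies in $\mathcal C(d_t)$, the frame lies in $\mathcal N$, and $\alpha_t\beta_t<0$ for all $t$.

For small $d_1$, we have $|\alpha_{t+1}\beta_{t+1}|\le16^{-t}|\alpha_t\beta_t|$. Lemma 1(a) now gives the growth bound.

These initial guesses contain an open set. Indeed, given $U'$ near $\mathsf UP$, apply Gram–Schmidt to $U'P^{-1}$, keep $\alpha\ne0$, and redefine $a=u_{I^c}/\alpha$. Do the same for $V'$. The resulting frame and state depend continuously on $(U',V')$.

**Random patterns.** We use two published results.

- *Matrix Chernoff* [11]. Suppose the rows of a matrix with $r$ orthonormal columns have squared norms at most $\ell$, and each is kept independently with probability $p$. Then the Gram matrix of the kept rows is at least $(p/2)I_r$, except with probability $re^{-p/(8\ell)}$.
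- *Injectivity* [5, Theorem 4.1]. Consider a rank-$r$ matrix with both dimensions of order $n$ and leverage scores $O(\mu_0r/n)$. Sampling at rate $p\ge C_0\mu_0r\log n/n$ is injective on its tangent space, except with probability $O(n^{-2})$.

The first result and a union bound give (A2) and (A3). Since $1-p\ge1/2$, it also shows that $X_0[I^c,J]$ has rank $r$ and leverage scores at most $4\mu_0r/n$. Also $|J|\ge n/4$, except with exponentially small probability. Condition on the observations in row $i$. The second result then gives (A1). ∎

### Proof of Theorem 3

Let $E=e_ie_j^\top$, so that $X=X_0-(X_0)_{ij}E$. Suppose the current subspaces come from truncating $X_0+cE$, where $c\neq0$. Since $\ell_i,\ell_j'<1$, this matrix has rank $r+1$. Let $(\sigma,y,z)$ be its discarded singular triple. By interlacing, $0<\sigma\le\sigma_r$.

If $y_iz_j=0$, then $E$ lies in the tangent space, and the missing entry is undetermined. Otherwise, $\mathcal P_\Omega$ is injective on the tangent space. This space contains $X_0+c_+E$ exactly when $y^\top(X_0+c_+E)z=0$. Hence Step I returns $X_0+c_+E$ with
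$$c_+=c-\frac{\sigma}{y_iz_j}.$$

Project the identity $(X_0+cE)z=\sigma y$ orthogonally to the column space of $X_0$. This gives $|cz_j|\sqrt{1-\ell_i}\le\sigma$. Similarly, $|cy_i|\sqrt{1-\ell'_j}\le\sigma$. Therefore $|c_+-c|\ge\zeta c^2$.

The quantity $x=\zeta|c|$ thus obeys $x_+\ge x(x-1)$, which implies $x_+-1\ge(x-1)^2$ when $x\ge 2$. Initially $x>2$, and the claim follows. ∎

## A Proof of Lemma 1

Put $\epsilon=|\alpha|+|\beta|$. In this proof, $O(\cdot)$ hides constants and fixed powers of $\Gamma$. Since $I\times J$ is unobserved,
$$\mathcal P_\Omega(fv^\top)=\beta\,\mathcal P_\Omega(fb^\top),\quad \mathcal P_\Omega(ug^\top)=\alpha\,\mathcal P_\Omega(ag^\top),\quad \mathcal P_\Omega\big((u-\alpha a)(v-\beta b)^\top\big)=0 .$$
For $\alpha\beta\neq0$, it follows that $L_z(A,B,f,g,\gamma)=\mathcal P_\Omega(W)$, where $s=-\gamma/(\alpha\beta)$ and
$$W=s\,(uv^\top-\alpha av^\top-\beta ub^\top)+\frac{fv^\top}\beta+\frac{ug^\top}\alpha+\mathsf UB^\top+A\mathsf V^\top\in T. \tag{5}$$
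Thus the range of $L_z$ is $\mathcal P_\Omega(T)$.

Rank is lower semicontinuous, and $\dim T=r(m+n-r)$. Hence $L_{z_0}$, and $L_z$ for all nearby frames with $\alpha\beta\ne0$, have rank exactly $r(m+n-r)$. It follows that $\mathcal P_\Omega$ is injective on $T$, and that $L_z^\dagger\to L_{z_0}^\dagger$ as $z\to z_0$.

Every element of $\ker L_{z_0}$ has $\gamma=0$. Otherwise, since the kernels converge, there would be bounded elements of $\ker L_z$ with $\gamma$ bounded away from zero. For these, $W/s-uv^\top\to0$. Then $W\neq0$ and $\mathcal P_\Omega(W)=0$, contradicting injectivity.

Consequently, $(A,B,f,g,\gamma)=L_z^\dagger X$ is bounded and has $\gamma/\gamma_0\ge1/2$ for $z$ near $z_0$. This remains true under small changes of $X$. By injectivity, $\hat X$ is the matrix (5) for these arguments. Thus $s\ge|\gamma_0|/(2|\alpha\beta|)$, and
$$\hat X/s=uv^\top+\mathsf U\Delta'^\top+\Delta\mathsf V^\top,\qquad \Delta=\Big(\frac f{s\beta}-\alpha a\Big)e_1^\top+\frac As,$$
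with $\Delta'$ defined symmetrically. Both are $O(\epsilon)$, which proves (a). Moreover, the rows of $\Delta$ in $I^c$ satisfy
$$\Delta_{I^c}=-\alpha\,ae_1^\top+O(|\alpha\beta|). \tag{6}$$

By injectivity again, the minimizers in Step I are exactly the pairs
$$\tilde U=s(\mathsf UP_*+\Delta Q^{-\top}),\qquad\tilde V=s(\mathsf VQ_*+\Delta'P^{-\top}),\qquad PQ_*^\top+P_*Q^\top=e_1e_1^\top .$$
Minimizing their norm amounts to projecting a point of size $O(\epsilon)$ onto this affine space of pairs $(P_*,Q_*)$. Projecting zero gives (1). Hence $(P_*,Q_*)=(\tilde P,\tilde Q)+O(\epsilon)$.

Let $D_*=D+O(\epsilon)$ normalize the columns of $\tilde U/s$. Since $s>0$,
$$\mathsf UP+\operatorname{ColNorm}(\tilde U)=(\mathsf U+\Delta Y)(P+P_*D_*),\qquad Y=Q^{-\top}D_*(P+P_*D_*)^{-1}.$$
Apply Gram–Schmidt to $\mathsf U+\Delta Y$ to obtain $\mathsf U_+=\mathsf U+O(\epsilon)$. Then $P_+$ is within $O(\epsilon)$ of the first component of $\Phi(P,Q)$.

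By (2), $Y_{11}=1-\mu+O(\epsilon)$. By (6), the first column of $\mathsf U_+$ restricted to $I^c$ is therefore $\alpha(\mu a+O(\epsilon))$. This equals $\mu\alpha\,a_+$ with $a_+=a+O(\epsilon)$. The argument for $V$ is identical, and taking $C$ large proves (b). ∎

## B Mirror States and Proof of Lemma 2

**Formulas (3) and (4).** In a mirror state, $\Lambda$ is symmetric. Let $n_k=\Lambda p_k/\|\Lambda p_k\|$, and let $\varphi_k\in(0,180)$ be its angle with $p_k$. The new state is a mirror state with columns along $p_1+n_1$ and $p_2-n_2$. The matrix determinant lemma and $P\tilde Q^\top+\tilde PQ^\top=e_1e_1^\top$ give
$$\mu=\frac{\det P}{\det Q}\cdot\frac{\det(Q-\tilde QD)}{\det(P+\tilde PD)}=\frac{\det(p_1-n_1,\ p_2+n_2)}{\det(p_1+n_1,\ p_2-n_2)}=\mu'.$$
Since $p_k-n_k\perp p_k+n_k$, this proves (4) whenever the new columns are independent.

From now on we multiply $\Lambda$ by $4$, which does not affect $\Phi$. Substitution in (1) verifies that
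$$\Lambda p_1=\frac{2(\sin\theta_2\,e_1-c\,p_2)}{\sin(\theta_2-\theta_1)},\qquad \Lambda p_2=\frac{2(c\,p_1-\sin\theta_1\,e_1)}{\sin(\theta_2-\theta_1)}. \tag{7}$$
These vectors have angles $-\psi_1$ and $\psi_2$, which gives (3).

**Invariance of the box.** We measure angles in radians when differentiating. On $\mathcal B$, we have $\partial_2c<0$ and $\sin\theta_1<c$. Hence $\partial_2\psi_1<0$, and $\psi_2$ increases in both variables. Also,
$$\partial_1\psi_1=\frac{\cos2\theta_1}{2\big(c^2+(1-c\cot\theta_2)^2\big)}\le\frac1{2\sin^2\theta_2}<1 .$$
So both coordinates of $F$ decrease in both variables. At the extreme corners, to within $0.01$,
$$F(5.2,\,52)=(7.58,\,60.21),\qquad F(7.7,\,60.5)=(5.38,\,52.44).$$
Therefore $F(\mathcal B)\subset\operatorname{int}\mathcal B$.

The upper corner also gives $\psi_2\le14.7$, so $\varphi_2\ge37.3$. Moreover, $\varphi_1=2(\theta_1+F_1)\le30.8$. By (4), $0<|\mu|\le0.82$ on $\mathcal B$.

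**Stability of the mirror symmetry.** Let the columns of $P$ have angles $\theta_k+\eta_k$. Let the first column of $Q$ and the negative of its second have angles $\theta_k-\eta_k$. These are local coordinates on all states. At $\eta=0$, define
$$w_k=p_k^\top\Lambda p_k,\qquad \ell=\tfrac12\operatorname{tr}\Lambda,\qquad g_k=\frac{w_k}{\|\Lambda p_k\|^2}=\frac{\cos^2\varphi_k}{w_k}.$$
By (7),
$$w_2=\sin^2\theta_1+\cos^2\theta_2,\qquad w_1=2-w_2,\qquad \ell=\frac{\sin^2\theta_1+\sin^2\theta_2}{\sin^2(\theta_2-\theta_1)}.$$

Let $S$ be the rotation by a right angle. To first order, $PP^\top$ and $QQ^\top$ change by $\pm K$, where $K=\sum_k\eta_k(Sp_kp_k^\top+p_kp_k^\top S^\top)$. We have
$$K\Lambda-\Lambda K=2\sum_k\eta_k(w_k-\ell)\,S,\qquad PP^\top S+SPP^\top=2S.$$
By (1), $\Lambda$ therefore changes by $\lambda S$, where $\lambda=\sum_k\eta_k(\ell-w_k)$. The angle of the $k$-th column of $\tilde P$ changes by
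$$\frac{\lambda w_k-\eta_k\det\Lambda}{\|\Lambda p_k\|^2},$$
and that of $\tilde Q$ changes by the opposite amount.

Step II averages this change with $\eta_k$. Using $\|\Lambda p_k\|^2=2\ell w_k-\det\Lambda$, we obtain $\eta_+=\pm N\eta+O(\|\eta\|^2)$, where
$$N=\begin{pmatrix}1-g_1(\ell+w_1)/2&g_1(\ell-w_2)/2\\ g_2(\ell-w_1)/2&1-g_2(\ell+w_2)/2\end{pmatrix}.$$

On $\mathcal B$, both $w_2$ and $\ell$ increase with $\theta_1$ and decrease with $\theta_2$. The corners give $0.25\le w_2\le0.40$ and $1.13\le\ell\le1.32$. In particular $w_2<\ell<w_1$, so $N_{11},N_{12}>0>N_{21}$. Since $\psi_2\le14.7$ and $\theta_2\le60.5$,
$$g_2\le(\cos\psi_2+\tan\theta_2\sin\psi_2)^2<2.1 .$$
It follows that
$$|N_{11}|+2|N_{12}|=1-\tfrac12g_1(2+w_2-\ell)<1,$$
$$\tfrac12|N_{21}|+|N_{22}|=\max\Big\{1-\tfrac14g_2(3\ell+3w_2-2),\ \tfrac14g_2(2+w_2+\ell)-1\Big\}<1 .$$
Hence $N$ is a contraction in the norm $\max(|\eta_1|,|\eta_2|/2)$, uniformly on $\mathcal B$.

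Let $\mathcal K$ consist of the states with $\theta\in\mathcal B$ and $\max(|\eta_1|,|\eta_2|/2)\le\eta_0$, together with their images under the symmetries. Since $\theta_+=F(\theta)+O(\|\eta\|)$, this set has all the required properties for small $\eta_0>0$. ∎

## C Proof of Lemma 3

The diagonal blocks of $PP^\top$ are $\|x\|^2=r-d^2\|\xi\|^2$ and $d^2\xi\xi^\top$. Its off-diagonal block is $d\,\xi x=O(d^{5/2})$. The same holds for $QQ^\top$, with primes. Put
$$\lambda_0=\frac1{\|x\|^2+\|x'\|^2},\qquad\Lambda_0=\lambda_0\begin{pmatrix}1&-d(\xi'x')^\top/r\\-d\,\xi x/r&0\end{pmatrix}.$$

Substituting $\Lambda_0$ in (1) leaves errors $O(d^5)$ in the diagonal blocks and $O(d^{9/2})$ in the off-diagonal blocks. The inverse of the linear map in (1) has norm $O(d^{-2})$, so $\Lambda-\Lambda_0=O(d^{5/2})$. Inserting this bound in the off-diagonal equations shows that the off-diagonal blocks of $\Lambda-\Lambda_0$ are $O(d^{9/2})$. The diagonal equations then give $\Lambda=\Lambda_0+O(d^3)$. Consequently,
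$$D_{kk}=\frac1{\lambda_0x'_k}+O(d^3),\qquad P+\tilde PD=\begin{pmatrix}(x+\mathbf 1)^\top\\ d\,(\xi-\xi\mathbf 1\mathbf 1^\top/r)\end{pmatrix}+O(d^3).$$
The columns of the last matrix have norm $2+O(d^2)$, which gives the formula for $\xi_+$. This matrix, $P$ and $Q$ all have inverses of norm $O(1/d)$.

It remains to compute $\mu=1-y'^\top Dy$, where $y'=Q^{-1}e_1$ and $y=(P+\tilde PD)^{-1}e_1$. The last $r-1$ equations defining $y$ and $y'$ show that their components orthogonal to $\mathbf 1$ are $O(d^{3/2})$. The first equations show that their coefficients along $\mathbf 1$ are, respectively,
$$\frac1{\sum_k(1+x_k)}+O(d^3)\qquad\text{and}\qquad\frac1{\sum_kx'_k}+O(d^3).$$
Now $D=2rI_r+O(d^2)$ and $x_k=1-d^2\|\xi_k\|^2/2+O(d^4)$, where $\xi_k$ is the $k$-th column of $\xi$. Therefore
$$\mu=1-\frac{(\|x\|^2+\|x'\|^2)\sum_k1/x'_k}{\sum_kx'_k\ \sum_k(1+x_k)}+O(d^3)=-\frac{d^2}{4r}\big(2\|\xi'\|^2-\|\xi\|^2\big)+O(d^3).$$
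For small $c_0$, the expression in parentheses is close to $r-1>0$. The same calculation applies to $\xi'_+$ and $\mu'$. Admissibility and the bound $\Gamma=O(d^{-2})$ follow. ∎
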